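\documentclass[11pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\I}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Nb}{N_{[\,]}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

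\title{A bootstrap functional central limit theorem for time-varying nonlinear processes under sharp rate conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a functional central limit theorem for the local block bootstrap of locally stationary processes that may be nonlinear and noncausal. Uniformly integrable second moments suffice, and the function class may be infinite-dimensional or consist of indicators. For weights of kernel type, we find necessary and sufficient conditions on the blocklength $L_T$ and the window parameter $D_T$. In particular, the bootstrap of unweighted sums is consistent for all models of Beering and Leucht if and only if $L_T\to\infty$, $L_T=o(TD_T)$ and $D_T=o((L_T\log L_T)^{-1/2})$.
\end{abstract}

\noindent\textit{2020 Mathematical Subject Class}: 60F17, 62G09, 62M10

\noindent\textit{Short title:} Sharp conditions for the local block bootstrap

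\section{Introduction}

The limit of an empirical process of dependent data involves long-run covariances that are hard to estimate, so inference is commonly based on resampling. For stationary data, the block bootstrap of \citet{K89} is known to work uniformly over function classes; see \citet{B95} and \citet{R96}. If the data are only locally stationary in the sense of \citet{D97}, a block should be replaced by a block from its neighbourhood. This local block bootstrap is due to \citet{PP02} and was studied further by \citet{DPP13}. For a sample of size $T$, it requires a blocklength $L_T$ and a maximal shift $TD_T$.

The work closest to ours is \citet{BL24}, abbreviated as BL; numbered references are to its arXiv version of September 2022. Theorem~3.4 of BL is a functional central limit theorem (FCLT) for this bootstrap. It covers linear processes with geometrically decaying coefficients and functions that are Lipschitz both in the observation and in a finite-dimensional parameter. It needs moments of order $4+\delta$ and, for unweighted sums,
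\[
L_T=o\bigl(T^{\delta/(2+2\delta)}\bigr),\qquad T^{2\delta/(2+\delta)}=O(TD_T),\qquad TD_T=O\bigl(T^{1/(2+\delta)}\bigr)
\]
with $0<\delta<1/2$. Thus blocks are shorter than $T^{1/6}$ and shifts are smaller than $T^{1/2}$. Nonlinear processes are left open there.

FCLTs for causal nonlinear locally stationary processes, without a bootstrap, were obtained by \citet{PR22a,PR22b}. Two later papers treat multiplier bootstraps. \citet{PN25} consider nonstationary $\beta$-mixing arrays with more than two moments; their procedure is consistent when the mean can be estimated. \citet{HR26} consider causal Banach-valued processes with more than two moments, and estimate a time-varying mean on windows of length $o(T^{1/2})$. Both papers include sequential limit theorems, which we do not pursue. Neither concerns the local block bootstrap.

We improve the theorem of BL in three respects. First, we prove it for nonlinear, noncausal processes under second moments and a summability condition on the dependence, and for far larger function classes (Theorem~\ref{th:boot}). The bootstrap needs no more moments, and no faster decay of dependence, than our FCLT for the original data. Second, we determine exactly which tuning parameters give consistency throughout a class of models (Theorem~\ref{th:sharp}). For the class of BL and unweighted sums, they are given by
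\begin{equation}\label{eq:global}
L_T\to\infty,\qquad L_T=o(TD_T),\qquad D_T=o\bigl((L_T\log L_T)^{-1/2}\bigr).
\end{equation}
This permits every diverging blocklength of order $o(T^{2/3}(\log T)^{-1/3})$. The logarithm is the price of uniformity over the function class; it is absent for a single function. Third, we give a necessary and sufficient criterion for an individual model that involves neither entropy nor a particular notion of weak dependence (Theorem~\ref{th:transfer}). We also identify a condition on the weights that is indispensable and is missing in BL; it holds for the usual weights (Remark~\ref{rem:cut}).

BL point out that the bootstrap sample is no longer a Bernoulli shift. We avoid this obstacle by conditioning on the random shifts instead of the data. The bootstrap process then becomes a weighted sum of the original observations. For independent data, this point of view appears in \citet{GZ90} and \citet{CMN14}, and \citet{HR26} treat their multipliers as weights to prove tightness. We return to the conditional law by means of two independent resamples, a device of \citet{H52}; see also \citet{BK19}.

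Section~\ref{s2} introduces the models and the FCLT for the original data. Section~\ref{s3} contains the bootstrap results, and Section~\ref{s4} gives examples. The theorems are proved in Section~\ref{s5}, using four lemmas from the Appendix.

\paragraph{Notation}
We write $|b|_q$ for the $\ell_q$-norm of a vector, $\ip{\cdot}{\cdot}$ for the Euclidean inner product, $|\cdot|_\op$ for the spectral norm, and $\|\cdot\|_q$ for the $\mathcal L^q$-norm of a random variable. The norm of $\ell^\infty(\cS)$ is $\|\cdot\|_\cS$, and $BL_1$ is the set of $1$-Lipschitz maps from $\ell^\infty(\cS)$ to $[-1,1]$. Expectations and probabilities are outer ones where necessary. The book \citet{VW96} is cited as VW. Constants $c,C\in(0,\infty)$ do not depend on $T$ and may differ between occurrences, and $x_T\asymp y_T$ means $cy_T\le x_T\le Cy_T$.

\section{A functional central limit theorem for locally stationary nonlinear processes}\label{s2}

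A \emph{model} consists of a triangular array $(X_{t,T})_{t=1}^T$ in a measurable space and of measurable real functions $f(s,\cdot)$, $s\in\cS$, on that space. Put
\[
F=\sup_{s}|f(s,\cdot)|,\qquad \rho(s,s')=\sup_{t,T}\|f(s,X_{t,T})-f(s',X_{t,T})\|_2,\qquad \omega_r(z)=\sup_{\rho(s,s')<r}|z(s)-z(s')|.
\]
We always suppose that $F$ is finite and $\sup_{t,T}\|F(X_{t,T})\|_2<\infty$. To make suprema measurable, we also suppose that there is a countable $\cS_0\subseteq\cS$ such that each $s$ admits $s_n\in\cS_0$ with $\rho(s_n,s)\to0$ and $f(s_n,\cdot)\to f(s,\cdot)$ pointwise. For $b\in\R^T$, let
\[
\mu_{t,T}(s)=Ef(s,X_{t,T}),\qquad Y_{t,T}(s)=f(s,X_{t,T})-\mu_{t,T}(s),\qquad S_T[b]=\sum_{t=1}^Tb_tY_{t,T}.
\]
The process of interest is $Z_T=S_T[w_T]$ with weights $w_T=(w_{t,T})_{t=1}^T$.

\begin{assumption}[Locally stationary processes]\label{as:pro}
There are i.i.d.\ random elements $(\varepsilon_t)_{t\in\Z}$ and measurable maps $\Psi_{t,T}$ and $\Psi_u$, $u\in[0,1]$, defining the process and its companion process by
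\[
X_{t,T}=\Psi_{t,T}\bigl((\varepsilon_{t-j})_{j\in\Z}\bigr),\qquad \widetilde X_t(u)=\Psi_u\bigl((\varepsilon_{t-j})_{j\in\Z}\bigr).
\]
For each $s$, the map $u\mapsto f(s,\widetilde X_0(u))$ is continuous in $\mathcal L^2$, and
$\max_{t}\|f(s,X_{t,T})-f(s,\widetilde X_t(t/T))\|_2\to0$.
\end{assumption}

The weights are those of BL, except that they may have either sign.

\begin{assumption}[Weights]\label{as:we}
At most $d_T$ weights are non-zero, where $d_T\le T$ and $d_T\to\infty$, and $|w_T|_\infty\le C_wd_T^{-1/2}$.
\end{assumption}

Let $X^{(m)}_{t,T}$ be obtained from $X_{t,T}$ by replacing all $\varepsilon_{t-j}$ with $|j|\ge m$ by independent copies; this is a two-sided variant of the coupling in \citet{W05}. Let $\Nb(x)$ be the least number of brackets $[l,u]$ with $\sup_{t,T}\|(u-l)(X_{t,T})\|_2\le x$ that cover $\mathcal F=\{f(s,\cdot):s\in\cS\}$, and set
\[
J(x)=\int_0^x\sqrt{1+\log \Nb(y)}\,dy.
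\]
Note that $J(x)\ge x$, and $J(\lambda x)\le\lambda J(x)$ for $\lambda\ge1$.

\begin{assumption}[Function]\label{as:fu}
The variables $F(X_{t,T})^2$ are uniformly integrable, $J(1)<\infty$, and one of the following conditions holds.
\begin{enumerate}[(a)]
\item For a positive non-increasing sequence $\theta$,
\[
\sup_{t,T}\Bigl\|\sup_s\bigl|f(s,X_{t,T})-f(s,X^{(m)}_{t,T})\bigr|\Bigr\|_2\le\theta(m)\quad\text{and}\quad\sum_{m\ge1}\frac{J(\theta(m))}{\sqrt m}<\infty.
\]
\item The function $f$ is bounded. For some $\nu>0$ and all $x\in(0,1)$, the class $\mathcal F$ is covered by at most $Cx^{-\nu}$ brackets $[l,u]$ with $l,u\in\mathcal F$ and $\sup_{t,T}E(u-l)(X_{t,T})\le x$. For some $\beta>(1+\nu)/2$,
\[
\sup_{s,t,T}\bigl\|f(s,X_{t,T})-f(s,X^{(m)}_{t,T})\bigr\|_2\le\theta(m):=Cm^{-\beta}.
\]
\end{enumerate}
\end{assumption}

The series in (a) is modelled on the condition of \citet{MW00}. Case (b) is meant for discontinuous functions. The next definition isolates the properties of the data on which the bootstrap theory rests.

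\begin{defi}[Admissible models]
A model is \emph{admissible} if $(\cS,\rho)$ is totally bounded and the following three conditions hold. In the first two, $y_T=(\sum_{j}\lambda_jY_{t,T}(s_j))_{t=1}^T$ is an arbitrary fixed finite linear combination and $\Gamma_T$ is its covariance matrix.
\begin{enumerate}
\item[(P1)] If $b_T\in\R^T$, $|b_T|_2=O(1)$ and $|b_T|_\infty\to0$, then $Ee^{\ii\ip{b_T}{y_T}}-e^{-\ip{b_T}{\Gamma_Tb_T}/2}\to0$.
\item[(P2)] For each $\epsilon>0$, there are $m\in\N$ and continuous functions $\gamma_{-m},\dots,\gamma_m$ on $[0,1]$ such that $\Gamma_T'=(\gamma_{j-t}(t/T)\I\{|j-t|\le m\})_{t,j}$ satisfies $\limsup_T|\Gamma_T-\Gamma_T'|_\op\le\epsilon$.
\item[(P3)] With $I$ ranging over subsets of $\{1,\dots,T\}$,
\[
\lim_{r\to0}\limsup_{n\to\infty}\ \sup_T\ \max_{\#I\le n}\ n^{-1/2}E\,\omega_r(S_T[\I_I])=0.
\]
\end{enumerate}
\end{defi}

\begin{rem}
Admissibility is not an entropy condition. For i.i.d.\ data, (P1) and (P2) are immediate, and the remaining requirements hold for every Donsker class; see Lemma~2.3.11 of VW.
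\end{rem}

\begin{theorem}[Functional Central Limit Theorem]\label{th:fclt}\
\begin{enumerate}[(i)]
\item Every model satisfying Assumptions~\ref{as:pro} and~\ref{as:fu} is admissible.
\item Let the model be admissible and let Assumption~\ref{as:we} hold. If
\begin{equation}\label{eq:V}
V(s,s')=\lim_{T\to\infty}\cov(Z_T(s),Z_T(s'))\quad\text{exists for all }s,s'\in\cS,
\end{equation}
then $Z_T\overset{d}{\longrightarrow}G$ in $\ell^\infty(\cS)$. Here $G$ is a centred Gaussian process with covariance function $V$ and uniformly $\rho$-continuous paths.
\end{enumerate}
\end{theorem}

\section{The local block bootstrap for empirical processes}\label{s3}

We use the algorithm of BL, which adapts that of \citet{DPP13}. An incomplete last block is treated like the others.

\begin{alg}[Local block bootstrap]\
\begin{enumerate}[(a)]
\item Choose $L_T\in\N$ and $D_T$ such that $N_T:=TD_T\in\N$ and $L_T+2N_T\le T$.
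\item Split $\{1,\dots,T\}$ into the blocks $B_i=\{iL_T+1,\dots,(i+1)L_T\}\cap[1,T]$, $0\le i<T/L_T$.
\item Independently of the data, draw i.i.d.\ integers $k_i$ uniformly from $[-N_T,N_T]$. Put $K_i=k_i$ if $B_i+k_i\subseteq[1,T]$, and $K_i=-k_i$ otherwise.
\item Set $X^\star_{t,T}=X_{t+K_i,T}$ for $t\in B_i$. With $E^\star$ denoting expectation given the data, let
\[
Z_T^\star(s)=\sum_{t=1}^Tw_{t,T}\bigl(f(s,X^\star_{t,T})-E^\star f(s,X^\star_{t,T})\bigr).
\]
\end{enumerate}
\end{alg}

The constraint in (a) ensures $B_i+K_i\subseteq[1,T]$. The $K_i$ are independent, and
\begin{equation}\label{eq:K}
|K_i|\le N_T,\qquad \max_kP(K_i=k)\le\frac{2}{2N_T+1}\le\frac1{N_T}.
\end{equation}
We call the bootstrap \emph{consistent} if
\[
\sup_{g\in BL_1}\bigl|E^\star g(Z_T^\star)-Eg(Z_T)\bigr|\overset{P}{\longrightarrow}0.
\]
As with the relative convergence of \citet{PN25}, this does not presuppose that $Z_T$ has a limit.

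The interplay of weights and blocks is described by
\[
W_i=\sum_{t\in B_i}|w_{t,T}|,\qquad\Lambda_T=\sum_iW_i^2,\qquad\chi_T(h)=\sum_{\substack{t,\,t+h\text{ in}\\\text{different blocks}}}|w_{t,T}w_{t+h,T}|.
\]
One may regard $\Lambda_T$ as the effective blocklength. Since $\Lambda_T\le\max_iW_i\sum_iW_i$, we have
\begin{equation}\label{eq:ell}
\Lambda_T\le C_w^2\ell_T,\qquad\text{where }\ell_T=\min\{L_T,d_T\}.
\end{equation}

\begin{assumption}[Bootstrap Rates]\label{as:ra}
It holds that $D_T\to0$, $\Lambda_T=o(N_T)$, and $\chi_T(h)\to0$ for every $h\in\N$.
\end{assumption}

\begin{rem}\label{rem:cut}
If the weights vanish outside $d_T$ consecutive integers, then $\chi_T(h)\le C_w^2h(L_T^{-1}+d_T^{-1})$, so the last condition follows from $L_T\to\infty$.

For general non-negative weights, $\chi_T(h)\to0$ is necessary for consistency already when $f(s,x)=x$ and $X_{t,T}=\varepsilon_t+\varepsilon_{t-h}$ with standard normal innovations. This is shown in Step~1 of the proof of Theorem~\ref{th:sharp}. The condition does not follow from the assumptions of BL. To see this, take $L_T=\lfloor\log T\rfloor$, put the weight $d_T^{-1/2}$ on the two points adjacent to each boundary between blocks, and let $N_T=\lfloor d_T^{1/(2+\delta)}\rfloor$. Their Assumptions~2 and~6 hold, but $\chi_T(1)=1/2$. For $h=1$ and large $T$, one finds $\var Z_T=3$ and $E(Z_T^\star)^2\le2$. Hence a condition of this kind has to be added to their theorem.
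\end{rem}

Under Assumption~\ref{as:ra}, the only remaining source of error is the resampled mean function
\[
M_T^\star(s)=\sum_i\sum_{t\in B_i}w_{t,T}\bigl(\mu_{t+K_i,T}(s)-E\mu_{t+K_i,T}(s)\bigr),
\]
which does not depend on the data.

\begin{theorem}[Consistency Criterion]\label{th:transfer}
Let the model be admissible and let Assumptions~\ref{as:we} and~\ref{as:ra} hold. Then the bootstrap is consistent if and only if $\|M_T^\star\|_\cS\overset{P}{\longrightarrow}0$.
\end{theorem}

To obtain explicit conditions, put
\[
\Delta_T=\max_{|t-j|\le N_T}\|\mu_{t,T}-\mu_{j,T}\|_\cS,
\]
and let $\tau_T$ be the least number of sets of $N_T$ consecutive integers that cover the support of $w_T$. Many models satisfy
\begin{equation}\label{eq:lip}
\max_{t<T}\|\mu_{t+1,T}-\mu_{t,T}\|_\cS\le C/T.
\end{equation}

\begin{theorem}[Bootstrap Functional Central Limit Theorem]\label{th:boot}
Let Assumptions~\ref{as:pro} to~\ref{as:ra} hold. Suppose that
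\begin{enumerate}[(a)]
\item $\Lambda_TJ(\Delta_T)^2\to0$, or
\item \eqref{eq:lip} holds and $\Lambda_T\min\{J(D_T)^2,\tau_TD_T^2\}\to0$.
\end{enumerate}
Then the bootstrap is consistent. If \eqref{eq:V} holds as well, then $Z_T^\star\overset{d}{\longrightarrow}G$ in probability, that is, $\sup_{g\in BL_1}|E^\star g(Z_T^\star)-Eg(G)|\overset{P}{\longrightarrow}0$.
\end{theorem}

For the weights used in practice, condition (b) and Assumption~\ref{as:ra} cannot be weakened.

\begin{assumption}[Weights of Kernel Type]\label{as:ker}
In addition to Assumption~\ref{as:we}, the weights are non-negative and vanish outside $d_T$ consecutive integers. For some $c_w>0$, they are at least $c_wd_T^{-1/2}$ on at least $c_wd_T$ consecutive integers. Moreover, $\sum_{t<T}|w_{t+1,T}-w_{t,T}|=o(d_T^{1/2})$.
\end{assumption}

This covers $w_{t,T}=T^{-1/2}$. For large $T$, it also covers $w_{t,T}=(b_TT)^{-1/2}K((t/T-u)/b_T)$ with $u\in(0,1)$, $b_T\to0$, $b_TT\to\infty$ and a continuous, compactly supported density $K$.

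Let $H_0(x)=\log(1/x)$, and $H_\kappa(x)=x^{-\kappa}$ for $0<\kappa<2$. Denote by $\mathfrak M_\kappa$ the class of models that satisfy Assumptions~\ref{as:pro} and~\ref{as:fu}, condition \eqref{eq:lip}, and $\log\Nb(x)=O(H_\kappa(x))$ as $x\to0$. Denote by $\mathfrak L$ the class of linear models allowed in Theorem~3.4 of BL. Example~\ref{ex:BL} recalls this class and shows that $\mathfrak L\subseteq\mathfrak M_0$.

\begin{theorem}[Sharp Bootstrap Rates]\label{th:sharp}
Let Assumption~\ref{as:ker} hold and let $\kappa\in[0,2)$. The bootstrap is consistent for every model in $\mathfrak M_\kappa$ if and only if
\begin{equation}\label{eq:sharp}
L_T\to\infty,\qquad\frac{\ell_T}{TD_T}\to0,\qquad\ell_TD_T^2\,\min\Bigl\{H_\kappa(D_T),\,1+\frac{d_T}{TD_T}\Bigr\}\to0.
\end{equation}
It is consistent for every model in $\mathfrak L$ if and only if \eqref{eq:sharp} holds with $\kappa=0$.
\end{theorem}

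\begin{rem}\
\begin{enumerate}[(i)]
\item Let $w_{t,T}=T^{-1/2}$. For $\kappa=0$, the last condition in \eqref{eq:sharp} reads $L_TD_T^2\log(1/D_T)\to0$. Given $L_T\to\infty$, this is equivalent to $D_T^2L_T\log L_T\to0$, which yields \eqref{eq:global}. For $\kappa>0$, it reads $L_TD_T^{2-\min\{\kappa,1\}}\to0$. For a finite class, $L_TD_T^2\to0$ is enough by Theorem~\ref{th:boot}.
\item For local weights, both the window and the blocks may be longer than the support of the kernel.
\item Necessity refers to a whole class of models. A particular model, for instance one with constant means, may allow further tuning parameters; compare Theorem~\ref{th:transfer}.
\end{enumerate}
\end{rem}

\section{Examples}\label{s4}

\begin{example}[The class $\mathfrak L$]\label{ex:BL}
Here $X_{t,T}=\mu(t/T)+\sum_{j\in\Z}A_{t,T}(j)\varepsilon_{t-j}\in\R^p$, with centred integrable innovations and a continuously differentiable $\mu$. There are continuously differentiable $A(\cdot,j)$ such that $A_{t,T}(j)$, $A(u,j)$, $\partial_uA(u,j)$ and $T(A_{t,T}(j)-A(t/T,j))$ are uniformly $O(\vartheta^{|j|})$ for some $\vartheta\in(0,1)$. The companion process has mean $\mu(u)$ and coefficients $A(u,j)$. It follows that
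\begin{equation}\label{eq:lin}
\begin{gathered}
E|X_{t,T}-\widetilde X_t(t/T)|_1\le C/T,\qquad E|\widetilde X_0(u)-\widetilde X_0(v)|_1\le C|u-v|,\\
E|X_{t,T}-X_{t,T}^{(m)}|_1\le C\vartheta^m.
\end{gathered}
\end{equation}
The set $\cS\subseteq\overline\R^p$ is compact for a semimetric $\rho_0$, with packing numbers $O(x^{-p})$ as $x\to0$. The function $f$ is Lipschitz in $x$, uniformly in $s$, and $|f(s,x)-f(s',x)|\le g_0(x)\rho_0(s,s')$. The remaining conditions of BL are moment bounds. They imply that $f(s,X_{t,T})$ and $f(s,\widetilde X_0(u))$ are bounded in $\mathcal L^{2+\delta}$. They also imply that either $g_0(X_{t,T})$ is bounded in $\mathcal L^{2+\delta}$, or $f$ is bounded and $g_0(X_{t,T})$ is bounded in $\mathcal L^1$.

In both cases $F(X_{t,T})$ is bounded in $\mathcal L^{2+\delta}$ and $\rho\le C\rho_0^{1/2}$. The brackets with ends $f(s,\cdot)\pm\min\{xg_0,2F\}$ show that $\Nb$ grows polynomially. Now \eqref{eq:lin} gives \eqref{eq:lip}. By interpolation between $\mathcal L^1$ and $\mathcal L^{2+\delta}$, it also gives Assumption~\ref{as:pro} and Assumption~\ref{as:fu}(a) with geometrically decaying $\theta$. Thus $\mathfrak L\subseteq\mathfrak M_0$.

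The rates in Assumption~6 of BL imply $L_T=o(N_T)$, $L_T=o(d_T^{1/6})$ and $D_T=O(d_T^{-1/2})$. Hence Theorem~\ref{th:boot} contains their Theorem~3.4, once the necessary condition of Remark~\ref{rem:cut} is added to the latter.
\end{example}

\begin{example}[Nonlinear processes with two moments]
Let $X_{t,T}=\widetilde X_t(t/T)\in\R^p$, where $u\mapsto\widetilde X_0(u)=\Psi_u((\varepsilon_{-j})_{j\in\Z})$ is a Lipschitz map into $\mathcal L^2$. Its range is compact, so the variables $|X_{t,T}|_1^2$ are uniformly integrable. Suppose that replacing the single innovation $\varepsilon_{-j}$ by an independent copy changes $\widetilde X_0(u)$ by at most $C(1+|j|)^{-\alpha}$ in $\mathcal L^2$, where $\alpha>1$. Let $f$ be Lipschitz in $x$, uniformly in $s$, with $\sup_s|f(s,0)|<\infty$ and $\log\Nb(x)=O(H_\kappa(x))$.

The Efron--Stein inequality, applied conditionally on $(\varepsilon_{-j})_{|j|<m}$, allows us to take $\theta(m)=Cm^{1/2-\alpha}$. So the model belongs to $\mathfrak M_\kappa$ whenever
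\[
\kappa<2-\frac{2}{2\alpha-1}.
\]
For $\kappa=0$, every $\alpha>1$ is allowed. This range cannot be enlarged: for the linear process with coefficients $(1+|j|)^{-1}$, the variance of $T^{-1/2}\sum_tX_{t,T}$ diverges.
\end{example}

\begin{example}[Empirical distribution functions]
Take the process of Example~\ref{ex:BL}, and suppose that the components of $X_{t,T}$ have uniformly bounded densities. The same is then true of the weak limits $\widetilde X_0(u)$. Let $f(s,x)=\I\{x\le s\}$, $s\in\overline\R^p$. For a vector $X$ with such densities and any $X'$,
\[
E|f(s,X)-f(s,X')|\le\inf_{\eta>0}\bigl(C\eta+\eta^{-1}E|X-X'|_1\bigr)\le C(E|X-X'|_1)^{1/2}.
\]
By \eqref{eq:lin}, Assumption~\ref{as:pro} holds, the coupling bound in Assumption~\ref{as:fu}(b) holds for every $\beta$, and $\Delta_T\le CD_T^{1/2}$. A grid of mesh $x$ on $[-1/x,1/x]$, completed by $\pm\infty$ in each coordinate, provides the brackets with $\nu=2p$. Therefore the bootstrap is consistent under Assumptions~\ref{as:we} and~\ref{as:ra} if $\Lambda_TD_T\log(1/D_T)\to0$.
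\end{example}

\section{Proofs of the main results}\label{s5}

We often omit the index $T$, writing for instance $d,L,N,D,\ell,\Lambda$.

\begin{proof}[Proof of Theorem~\ref{th:fclt}]
(i) Since $\Nb(x)<\infty$ for all $x>0$, the space $(\cS,\rho)$ is totally bounded. We use the standard approximation by finitely dependent variables along a dyadic scale. For $k\ge0$, let $E_{t,k}$ be the conditional expectation given $(\varepsilon_{t-j})_{|j|<2^k}$, and put
\[
Y_t^k=E_{t,k}Y_t,\qquad U_t^k=Y_t^{k+1}-Y_t^k,\qquad R_k=\sum_{l\ge k}2^{l/2}J(\theta(2^l)).
\]
The series converges, so $R_k\to0$. In case (a) this follows by condensation. In case (b) it holds because $\Nb(x)=O(x^{-2\nu})$ and $\beta>1/2$.

The difference $Y_t(s)-Y_t^k(s)$ is the conditional expectation of $f(s,X_t)-f(s,X_t^{(2^k)})$ given $(\varepsilon_j)_{j\in\Z}$. Hence
\[
\|Y_t(s)-Y_t^k(s)\|_2\le\theta(2^k),\qquad\|U_t^k(s)\|_2\le2\theta(2^k).
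\]
In case (a), these bounds remain true with the supremum over $s\in\cS_0$ inside the norm. The pairs $(Y_t^k,U_t^k)$ are independent when $t$ runs through a residue class modulo $2^{k+2}$. Splitting into these classes and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:tail}
\Bigl\|\sum_tb_t\bigl(Y_t(s)-Y_t^k(s)\bigr)\Bigr\|_2\le\sum_{l\ge k}2^{(l+2)/2}\,2\theta(2^l)\,|b|_2\le4R_k|b|_2.
\end{equation}

\emph{Conditions (P1) and (P2).} Let $y_t^k=E_{t,k}y_t$, with covariance matrix $\Gamma^k$. The $y_t^0$ are independent with bounded variances. Therefore \eqref{eq:tail} yields, uniformly in $T$ and $k$,
\begin{equation}\label{eq:approx}
\|\ip{b}{y-y^k}\|_2\le CR_k|b|_2,\qquad|\Gamma|_\op+|\Gamma^k|_\op\le C,\qquad|\Gamma-\Gamma^k|_\op\le CR_k.
\end{equation}
Let $\widetilde y_t(u)=\sum_j\lambda_jf(s_j,\widetilde X_t(u))$ and $\gamma_h(u)=\cov(E_{0,k}\widetilde y_0(u),E_{h,k}\widetilde y_h(u))$. By Assumption~\ref{as:pro}, $\gamma_h$ is continuous and $\max_t|\Gamma^k_{t,t+h}-\gamma_h(t/T)|\to0$. Both $\Gamma^k_{t,t+h}$ and $\gamma_h$ vanish for $|h|\ge2^{k+1}$. With \eqref{eq:approx}, this proves (P2).

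By \citet{O58}, the row sums of a centred $m$-dependent array, $m$ fixed, are asymptotically normal if their variances have a positive limit, the sums of the individual variances are bounded, and Lindeberg's condition holds. For $b$ as in (P1), the array $(b_ty_t^k)$ has the last two properties, because the $(y_t^k)^2$ are uniformly integrable. Arguing along subsequences on which $\ip b{\Gamma^kb}$ converges, a zero limit being trivial, we obtain (P1) for $y^k$. Letting $k\to\infty$ in \eqref{eq:approx} gives (P1) for $y$.

\emph{Condition (P3).} Let $\#I\le n$. We first restrict all processes to a countable set $\cT\subseteq\cS$, with $\cT=\cS_0$ in case (a). The bounds below are uniform in $T$, $I$ and $\cT$. As $f(s,\cdot)$ varies within a bracket of $\mathcal L^2$-size $x$, the oscillations of $Y_t^k(s)$ and $U_t^k(s)$ have $\mathcal L^2$-norm at most $2x$. So Lemma~\ref{le:max} applies within each residue class to $U_t^k$, and also to $Y_t^k(s)-Y_t^k(s')$, indexed by the pairs with $\rho(s,s')<r$.

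For the latter processes take $\sigma=r$, and add zero summands until each class has $n$ members. Their envelopes are at most $2E_{t,k}F(X_t)+2EF(X_t)$, and thus uniformly square integrable. For fixed $k$ and $r$, we get from \eqref{eq:max1}
\begin{equation}\label{eq:head}
E\,\omega_r\Bigl(\sum_{t\in I}Y_t^k\Big|_\cT\Bigr)\le C2^kJ(r)\sqrt n\,(1+o(1)),\qquad n\to\infty.
\end{equation}
For $U_t^l$ take $\sigma=3\theta(2^l)$. If the residue classes have sizes $n_j$, then $\sum_j\sqrt{n_j}\le2^{(l+2)/2}\sqrt n$. In case (a) we use \eqref{eq:max1}, where the envelopes have norm at most $\sigma$. In case (b) we use \eqref{eq:max2} and $J(\sigma)^2/\sigma^2\le C(l+1)$. This gives
\begin{equation}\label{eq:level}
E\Bigl\|\sum_{t\in I}U_t^l\Bigr\|_\cT\le C2^{l/2}J(\theta(2^l))\sqrt n+\begin{cases}0&\text{in case (a)},\\C(l+1)2^l&\text{in case (b)}.\end{cases}
\end{equation}
In case (a), we sum over $l\ge k$. The upper limit over $n$ in (P3) is then at most
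\begin{equation}\label{eq:final}
C2^kJ(r)+CR_k.
\end{equation}

In case (b), choose $\epsilon\in(0,1/2)$ with $\frac\nu2(\frac12+\epsilon)<(\beta-\frac12)(\frac12-\epsilon)$; this is possible since $\beta>(1+\nu)/2$. Take the brackets of Assumption~\ref{as:fu}(b) with $x=n^{-1/2-\epsilon}$, and let $\cT$ index their ends. Every $s$ admits $s^-,s^+\in\cT$ with $\rho(s,s^\pm)\le C\sqrt x$ and
\[
S_T[\I_I](s^-)-nx\le S_T[\I_I](s)\le S_T[\I_I](s^+)+nx.
\]
For large $n$, it follows that $\omega_r(S_T[\I_I])\le\omega_{2r}(S_T[\I_I]|_\cT)+2nx$, and $nx=o(\sqrt n)$. Choose $k_n$ with $2^{k_n}\asymp n^{1/2-\epsilon}$ and write
\[
Y_t=Y_t^k+\sum_{k\le l<k_n}U_t^l+(Y_t-Y_t^{k_n}).
\]
The extra terms in \eqref{eq:level} add up to $O(k_n2^{k_n})=o(\sqrt n)$. The first inequality in \eqref{eq:tail} gives
\[
E\Bigl\|\sum_{t\in I}(Y_t-Y_t^{k_n})\Bigr\|_\cT\le C(\#\cT)^{1/2}\,2^{-k_n(\beta-1/2)}\sqrt n=o(\sqrt n)
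\]
by the choice of $\epsilon$. With \eqref{eq:head}, we arrive at the bound \eqref{eq:final} again. In both cases, letting $r\to0$ and then $k\to\infty$ proves (P3).

(ii) The finite-dimensional distributions converge by (P1) and \eqref{eq:V}. Since $|w|_3\le C_wd^{-1/6}$, Lemma~\ref{le:layer} gives
\begin{equation}\label{eq:equi}
\lim_{r\to0}\limsup_{T\to\infty}E\,\omega_r(Z_T)=0.
\end{equation}
The claim follows from Theorems~1.5.4 and~1.5.7 and Addendum~1.5.8 of VW.
\end{proof}

For the bootstrap proofs, we record the weight that each observation receives in the resample. Define vectors in $\R^T$ by
\begin{equation}\label{eq:a}
A^{(i)}_j=w_{j-K_i}\I\{j-K_i\in B_i\},\qquad A=\sum_iA^{(i)},\qquad a=A-EA.
\end{equation}
They are independent of the data, and
\begin{equation}\label{eq:dec}
Z_T^\star=S_T[a]+M_T^\star,\qquad M_T^\star=\sum_ja_j\mu_j.
\end{equation}
Let $a'$ be a copy of $a$ that is independent of the shifts and the data. We shall also use that consistency implies, by bounded convergence,
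\begin{equation}\label{eq:uncond}
Eg(Z_T^\star)-Eg(Z_T)\to0
\end{equation}
for every bounded Lipschitz $g$ for which these variables are measurable.

\begin{proof}[Proof of Theorem~\ref{th:transfer}]
We begin with two facts about $S_T[a]$. The vector $A$ has at most $d$ non-zero entries, and $E|A|_3\le Cd^{-1/6}$ by Lemma~\ref{le:weights}(i). Jensen's inequality gives $E\omega_r(S_T[a])\le2E\omega_r(S_T[A])$. Applying Lemma~\ref{le:layer} conditionally on $A$, we obtain
\begin{equation}\label{eq:equistar}
\lim_{r\to0}\limsup_{T\to\infty}E\,\omega_r(S_T[a])=0.
\end{equation}

Next, let $y$ and $\Gamma$ be as in (P1), and put $v=\ip w{\Gamma w}$. By (P2), $v$ is bounded. Since (P1) holds for all sequences, it holds uniformly over $\{b:|b|_2\le C,\ |b|_\infty\le\eta_T\}$, for any $C$ and any $\eta_T\to0$. By Lemma~\ref{le:weights}(i), we may thus apply it conditionally on the shifts, with $b=a$ and with $b=a-a'$. Lemma~\ref{le:weights}(ii) shows that the corresponding quadratic forms are $v+o_P(1)$ and $2v+o_P(1)$. Hence
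\begin{equation}\label{eq:cf}
E\bigl[e^{\ii\ip ay}\mid(K_i)_i\bigr]=e^{-v/2}+o_P(1),\qquad Ee^{\ii\ip{a-a'}y}=e^{-v}+o(1).
\end{equation}
Consequently,
\begin{equation}\label{eq:cfstar}
E\bigl|E^\star e^{\ii\ip ay}-e^{-v/2}\bigr|^2=Ee^{\ii\ip{a-a'}y}-2e^{-v/2}\operatorname{Re}Ee^{\ii\ip ay}+e^{-v}\longrightarrow0.
\end{equation}

\emph{Sufficiency.} Let $\|M_T^\star\|_\cS\to0$ in probability. Fix $s_1,\dots,s_k$, and let $\beta_T$ be the bounded Lipschitz distance between the conditional law of $(Z_T^\star(s_j))_j$ and the law of $(Z_T(s_j))_j$. We claim that $\beta_T\to0$ in probability.

It is enough to consider subsequences along which the covariance matrix of $(Z_T(s_j))_j$ has a limit $\mathbf V$. By (P1), this vector then converges to $\mathcal N(0,\mathbf V)$. Integrate \eqref{eq:cfstar} over the coefficients $\lambda\in\R^k$ against a Gaussian density. Along a further subsequence, almost surely, the conditional characteristic function of $(S_T[a](s_j))_j$ converges to that of $\mathcal N(0,\mathbf V)$ for almost every $\lambda$. This suffices for L\'evy's continuity theorem. Since $M_T^\star$ is negligible and independent of the data, the claim follows.

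Given $r>0$, choose $s_1,\dots,s_k$ such that every $s$ lies at $\rho$-distance less than $r$ from one of them. Replacing each $s$ by such a point gives
\[
\sup_{g\in BL_1}|E^\star g(Z_T^\star)-Eg(Z_T)|\le E^\star\min\{2,\omega_r(Z_T^\star)\}+\beta_T+E\omega_r(Z_T).
\]
Let $T\to\infty$ and then $r\to0$. Consistency follows from \eqref{eq:equi}, \eqref{eq:dec}, \eqref{eq:equistar} and Markov's inequality.

\emph{Necessity.} Apply \eqref{eq:uncond} with $g=\min\{1,\omega_r\}$. By \eqref{eq:equi}, $Z_T^\star$ is asymptotically equicontinuous in probability. By \eqref{eq:dec} and \eqref{eq:equistar}, so is $M_T^\star$. Fix $s$ and $\lambda$, and take $y_t=\lambda Y_t(s)$. Since $M_T^\star$ is a function of the shifts, \eqref{eq:cf} and (P1) give
\[
Ee^{\ii\lambda Z_T^\star(s)}-Ee^{\ii\lambda Z_T(s)}=e^{-v/2}\bigl(Ee^{\ii\lambda M_T^\star(s)}-1\bigr)+o(1).
\]
The left-hand side tends to zero and $v$ is bounded. So $M_T^\star(s)\to0$ in probability. Equicontinuity and total boundedness make this convergence uniform in $s$.
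\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:boot}]
The model is admissible by Theorem~\ref{th:fclt}(i). Under \eqref{eq:lip}, we have $\Delta_T\le CD_T$ and so $J(\Delta_T)\le CJ(D_T)$. In both cases, Lemma~\ref{le:drift} therefore gives $E\|M_T^\star\|_\cS\to0$, and Theorem~\ref{th:transfer} yields consistency. The last assertion follows from Theorem~\ref{th:fclt}(ii), because weak convergence to a tight limit is uniform over $BL_1$; see Section~1.12 of VW.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Suppose that \eqref{eq:sharp} holds. As $D\le1/2$, the minimum in \eqref{eq:sharp} is at least $\log2$, so $D\to0$. Assumption~\ref{as:ra} now follows from \eqref{eq:ell} and the first bound in Remark~\ref{rem:cut}. We have $\tau_T\le1+d/N$, and $J(D)^2\le CD^2H_\kappa(D)$ for each model in $\mathfrak M_\kappa$. Thus Theorem~\ref{th:boot}(b) applies. Since $\mathfrak L\subseteq\mathfrak M_0$, both sufficiency claims are proved.

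For the converse, we use models in $\mathfrak L$, except in Step~3 for $\kappa>0$. The support of $w$ meets at most $d/L+2\le3d/\ell$ blocks, and $\sum_iW_i\ge c_w^2d^{1/2}$. By the Cauchy--Schwarz inequality and \eqref{eq:ell}, $\Lambda\asymp\ell$.

\emph{Step 1: the first two conditions.} Let $\cS$ be a singleton, $f(s,x)=x$, and $X_{t,T}=\varepsilon_t+\varepsilon_{t-h}$ with standard normal innovations. The covariance matrix $\Gamma$ has entries $2$ on the diagonal, $1$ at distance $h$ from it, and $0$ elsewhere. Put $e_T=\sum_i|EA^{(i)}|_2^2$. For any non-negative weights satisfying Assumption~\ref{as:we}, independence of the blocks gives
\[
E\ip a{\Gamma a}=\sum_iE\ip{A^{(i)}}{\Gamma A^{(i)}}-\sum_i\ip{EA^{(i)}}{\Gamma EA^{(i)}}\le\ip w{\Gamma w}-2\chi_T(h)-2e_T.
\]
Given the shifts, $Z_T^\star$ is centred normal with variance $\ip a{\Gamma a}$. By Jensen's inequality,
\[
E\cos Z_T^\star=Ee^{-\ip a{\Gamma a}/2}\ge\exp(\chi_T(h)+e_T)\,E\cos Z_T,\qquad E\cos Z_T\ge e^{-2C_w^2}.
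\]
So \eqref{eq:uncond} forces $\chi_T(h)\to0$ and $e_T\to0$.

Under Assumption~\ref{as:ker}, the vector $EA^{(i)}$ has sum $W_i$ and at most $\ell+2N$ non-zero entries. Hence $e_T\ge\Lambda/(\ell+2N)$, which gives $\ell/N\to0$ and in particular $N\to\infty$. Next, set $w_{T+1}=0$. If $j$ is the last point of $B_i$ and $t\in B_i$, then
\[
|w_t^2-w_jw_{j+1}|\le2|w|_\infty\sum_{t'\in B_i}|w_{t'+1}-w_{t'}|.
\]
If $L$ were bounded along a subsequence, summing over $t$ would give $L\chi_T(1)\ge|w|_2^2-o(1)\ge c_w^3-o(1)$, a contradiction. Thus $L\to\infty$.

\emph{Step 2: $\ell D^2\to0$.} From now on, let $X_{t,T}=(t/T,\varepsilon_t)'$ with standard normal $\varepsilon_t$. Let $f(\phi,x)=\phi(x_1)+x_2$, where $\phi$ ranges over a uniformly bounded class of $1$-Lipschitz functions containing $0$. Then $Z_T(\phi)=Z_T(0)$ and $Z_T^\star(\phi)-Z_T^\star(0)=M_T^\star(\phi)$. By \eqref{eq:uncond} with $g(z)=\min\{1,\sup_\phi|z(\phi)-z(0)|\}$, consistency implies
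\begin{equation}\label{eq:need}
\sup_\phi|M_T^\star(\phi)|\overset P\longrightarrow0.
\end{equation}
The blocks contribute independent centred terms to $M_T^\star(\phi)$, bounded by $2W_iD$. If $\mathcal I$ indexes the blocks with a non-zero contribution, then
\begin{equation}\label{eq:four}
EM_T^\star(\phi)^4\le C\Bigl(D^2\sum_{i\in\mathcal I}W_i^2\Bigr)^2.
\end{equation}
For $N\ge4$, \eqref{eq:K} gives $P(|K_i-EK_i|\le N/4)\le3/4$, so $\var K_i\ge N^2/64$. Hence block $i$ contributes a variance of at least $W_i^2D^2/64$ if $\phi$ has slope one on an interval containing all possible values of $(t+K_i)/T$, $t\in B_i$.

Take the class $\{0,\phi\}$ with $\phi(u)=\min\{|u|,1\}$. Then $EM_T^\star(\phi)^2\ge\Lambda D^2/64$. By \eqref{eq:four} and the Paley--Zygmund inequality, $P(M_T^\star(\phi)^2\ge c\Lambda D^2)\ge c$. So \eqref{eq:need} gives $\ell D^2\to0$.

\emph{Step 3: the last condition.} Let $q_T$ be the minimum in \eqref{eq:sharp}. Suppose that $\ell D^2q_T\ge c$ along a subsequence, to which we restrict attention. By Step~2, $q_T\to\infty$. Hence $d/N\to\infty$, and by Step~1, $\ell=L\le N$ eventually.

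The stretch on which $w_t\ge c_wd^{-1/2}$ contains $n\asymp d/N$ disjoint intervals $[t_0,t_0+12N]$ with $t_0\in\N$. To each of them attach the tent
\[
u\mapsto\bigl(6D-|u-(t_0+6N)/T|\bigr)_+.
\]
Let $q=\min\{n,\lfloor H_\kappa(D)\rfloor\}\asymp q_T$. Form $q$ disjoint groups of $\lfloor n/q\rfloor$ tents each, and let $\phi_j$ be the sum of the $j$th group. The set
\[
\Phi_T=\{\pm\phi_1\pm\dots\pm\phi_q\}
\]
consists of $2^q$ functions, all $1$-Lipschitz and bounded by $6D$.

Put $\sigma^2=LD^2/q$. Each interval $[t_0+N,t_0+5N]$ contains at least $2N/L$ complete blocks. These blocks satisfy $W_i\ge c_wLd^{-1/2}$, and under every shift they stay in the rising part of the tent. Each group has at least $cd/(qL)$ such blocks, so $EM_T^\star(\phi_j)^2\ge c\sigma^2$. At most $Cd/(qL)$ blocks can reach the support of $\phi_j$, so $EM_T^\star(\phi_j)^4\le C\sigma^4$ by \eqref{eq:four}. H\"older's inequality now gives $E|M_T^\star(\phi_j)|\ge c\sigma$. Therefore
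\[
Q=\max_{\phi\in\Phi_T}M_T^\star(\phi)=\sum_{j=1}^q|M_T^\star(\phi_j)|
\]
satisfies $EQ\ge cq\sigma$ and $EQ^2\le Cq^2\sigma^2$. Since $q^2\sigma^2=qLD^2\ge c$, the Paley--Zygmund inequality yields $P(Q\ge c)\ge c$. Thus \eqref{eq:need} fails for any class that contains infinitely many of the sets $\Phi_T$.

It remains to find such a class of the required size. Choose $T_1<T_2<\dots$ in the subsequence with $D_{T_{k+1}}\le D_{T_k}/2$, and let $\Phi=\{0\}\cup\bigcup_k\Phi_{T_k}$.

For $\kappa>0$ and small $x$, at most $C\log(1/x)\,2^{(6/x)^\kappa}$ members of $\Phi$ have supremum norm above $x$. The others give functions in a single bracket of size $2x$. Hence $\log\Nb(x)=O(x^{-\kappa})$. The observations are independent and \eqref{eq:lip} holds, so the model lies in $\mathfrak M_\kappa$.

For $\kappa=0$, the supremum norms of all members of $\Phi$ add up to at most $6\sum_kD_{T_k}^{1-\log2}<\infty$. Consider the polygonal path that visits them in turn and returns to $0$ after each visit. It has finite length $s_*$ and ends at $0$. Parametrized by arc length, it gives a family $(\phi_s)_{s\in[0,s_*]}$ containing $\Phi$, for which $f(s,x)=\phi_s(x_1)+x_2$ is $1$-Lipschitz in $s$ and in $x$. With $\cS=[0,s_*]\times\{0\}$, the Euclidean metric and $g_0\equiv1$, this model lies in $\mathfrak L$.

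In either case we have contradicted consistency.
\end{proof}

\appendix
\section{Appendix}

\subsection{Auxiliary results for Section~\ref{s2}}

\begin{lemma}[Maximal Inequalities]\label{le:max}
Let $V_1,\dots,V_n$ be independent centred processes on a countable set $\cT$, with square integrable envelopes $\overline V_t=\|V_t\|_\cT$ and with $\|V_t(s)\|_2<\sigma$ for all $t,s$. Suppose that for each $x>0$, the set $\cT$ is covered by at most $\Nb(x)^2$ sets, on each of which the oscillation of every $V_t$ has $\mathcal L^2$-norm at most $4x$. Then, with universal constants,
\begin{equation}\label{eq:max1}
E\Bigl\|\sum_tV_t\Bigr\|_\cT\le C\sqrt n\,J(\sigma)\Bigl(1+\sigma^{-2}\max_tE\bigl[\overline V_t^2\,\I\{\overline V_t>c\sqrt n\,\sigma^2/J(\sigma)\}\bigr]\Bigr).
\end{equation}
If $\overline V_t\le B$ for all $t$, then
\begin{equation}\label{eq:max2}
E\Bigl\|\sum_tV_t\Bigr\|_\cT\le C\sqrt n\,J(\sigma)+CB\,J(\sigma)^2/\sigma^2.
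\end{equation}
\end{lemma}

\begin{proof}
We reduce to i.i.d.\ summands by a variant of Le Cam's Poissonization argument. Draw $\iota_1,\dots,\iota_n$ independently and uniformly from $\{1,\dots,n\}$, independently of the $V_t$. Given these indices, let $V_j'$ be independent processes with the laws of $V_{\iota_j}$. Unconditionally, the $V_j'$ are i.i.d.\ and centred, and their law $\overline P$ is the average of the laws of the $V_t$. Deleting independent centred summands does not increase the expected norm of a sum. Given the indices, we delete all repetitions, and then apply Jensen's inequality to the indices. This gives
\[
E\Bigl\|\sum_jV_j'\Bigr\|_\cT\ge E\Bigl\|\sum_t\I\bigl\{t\in\{\iota_1,\dots,\iota_n\}\bigr\}V_t\Bigr\|_\cT\ge(1-e^{-1})\,E\Bigl\|\sum_tV_t\Bigr\|_\cT.
\]

The coordinate maps on $\R^\cT$ have second moments below $\sigma^2$ under $\overline P$. Infima and suprema over the covering sets show that their $\mathcal L^2(\overline P)$-bracketing numbers satisfy $N'(x)\le\Nb(x/5)^2$. Thus $J':=\int_0^\sigma\sqrt{1+\log N'(x)}\,dx\le CJ(\sigma)$. Lemma~19.34 of \citet{V98} states that
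\[
E\Bigl\|\sum_jV_j'\Bigr\|_\cT\le C\sqrt n\,J'+Cn\,E\bigl[\|V_1'\|_\cT\,\I\{\|V_1'\|_\cT>\sqrt n\,\alpha\}\bigr],\qquad\alpha=\frac{\sigma}{\sqrt{\max\{1,\log N'(\sigma)\}}}.
\]
We have $\alpha\ge\sigma^2/J'\ge c\sigma^2/J(\sigma)$, and $z\I\{z>u\}\le u^{-1}z^2\I\{z>u\}$ for $u>0$. This proves \eqref{eq:max1}. For functions bounded by $B$, Lemma~19.36 of the same book gives the bound $C\sqrt n\,J'+CB(J')^2/\sigma^2$, which proves \eqref{eq:max2}.
\end{proof}

The next lemma uses the decomposition into level sets known from the multiplier inequality, Lemma~2.9.1 of VW.

\begin{lemma}\label{le:layer}
Suppose that (P3) holds and $d_T\to\infty$. For each $\epsilon>0$ there is an $r>0$ such that, for all large $T$ and all $b\in\R^T$ with at most $d_T$ non-zero entries,
\[
E\,\omega_r(S_T[b])\le8\epsilon\,d_T^{1/6}|b|_3.
\]
\end{lemma}

\begin{proof}
Choose $r$ and $n_0$ such that $E\omega_r(S_T[\I_I])\le\epsilon\max\{\#I,n_0\}^{1/2}$ for all $T$ and $I$. First let $b\ge0$, and put $I_x=\{t:b_t>x\}$. Then $b=\int_0^{|b|_\infty}\I_{I_x}\,dx$ and $\#I_x\le\min\{d,|b|_3^3x^{-3}\}$. As $\omega_r$ is a seminorm,
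\[
E\omega_r(S_T[b])\le\epsilon\sqrt{n_0}\,|b|_\infty+\epsilon\int_0^\infty\min\{d,|b|_3^3x^{-3}\}^{1/2}dx\le\epsilon\bigl(\sqrt{n_0}+3d^{1/6}\bigr)|b|_3.
\]
For large $T$, we have $\sqrt{n_0}\le d^{1/6}$. For general $b$, apply this to the positive and negative parts.
\end{proof}

\subsection{Auxiliary results for Section~\ref{s3}}

\begin{lemma}[Resampled Weights]\label{le:weights}
Let Assumption~\ref{as:we} hold, let $A$ and $a$ be as in \eqref{eq:a}, and let $a'$ be an independent copy of $a$.
\begin{enumerate}[(i)]
\item We have $E|a|_2^2\le C_w^2$ and $E|A|_3+E|a|_\infty\le Cd_T^{-1/6}$.
\item If Assumption~\ref{as:ra} holds and $\Gamma=\Gamma_T$ are symmetric matrices satisfying (P2), then
\[
\ip a{\Gamma a}-\ip w{\Gamma w}\overset P\longrightarrow0\qquad\text{and}\qquad\ip a{\Gamma a'}\overset P\longrightarrow0.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The vectors $\xi_i=A^{(i)}-EA^{(i)}$ are independent and centred, and $\sum_i|A^{(i)}|_2^2=|w|_2^2\le C_w^2$. This proves the first bound.

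To bound $E|A|_3$, we may replace the weights by their absolute values. Put $\overline w=C_wd^{-1/2}$. Then $A_j$ is a sum of independent variables with values in $[0,\overline w]$, and $EA_j\le2\overline w$ by \eqref{eq:K}. Expanding the cube gives
\[
EA_j^3\le\overline w^2EA_j+3\overline w(EA_j)^2+(EA_j)^3\le11\,\overline w^2EA_j.
\]
Since $\sum_jEA_j\le d\overline w$, we get $E|A|_3^3\le11C_w^3d^{-1/2}$. Finally, $E|a|_\infty\le2E|A|_3$.

(ii) By (P2), $|\Gamma|_\op\le C$. Let $\Sigma_i$ be the covariance matrix of $\xi_i$, and $\Sigma=\sum_i\Sigma_i$ that of $a$. For $x\in\R^T$, the Cauchy--Schwarz inequality and \eqref{eq:K} give
\[
\ip x{\Sigma x}\le\sum_iE\Bigl(\sum_{t\in B_i}w_tx_{t+K_i}\Bigr)^2\le\sum_iW_i\sum_{t\in B_i}|w_t|\,Ex_{t+K_i}^2\le\frac\Lambda N|x|_2^2.
\]
Together with $\tr\Sigma\le C_w^2$, this yields
\[
E\ip a{\Gamma a'}^2=\tr(\Gamma\Sigma\Gamma\Sigma)\le|\Gamma|_\op^2|\Sigma|_\op\tr\Sigma\le C\Lambda/N\to0,
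\]
which is the second claim. The same bound controls the off-diagonal part of $\ip a{\Gamma a}$. Indeed, all traces $\tr(\Gamma\Sigma_i\Gamma\Sigma_j)$ are non-negative, so
\[
E\Bigl(\sum_{i\ne j}\ip{\xi_i}{\Gamma\xi_j}\Bigr)^2=2\sum_{i\ne j}\tr(\Gamma\Sigma_i\Gamma\Sigma_j)\le2\tr(\Gamma\Sigma\Gamma\Sigma)\to0.
\]

For the diagonal part, note that $|EA^{(i)}|_1\le W_i$ and $|EA^{(i)}|_\infty\le W_i/N$. Hence $e_T=\sum_i|EA^{(i)}|_2^2\le\Lambda/N$, and
\[
\Bigl|\sum_i\ip{\xi_i}{\Gamma\xi_i}-\sum_i\ip{A^{(i)}}{\Gamma A^{(i)}}\Bigr|\le|\Gamma|_\op\bigl(2C_w\sqrt{e_T}+e_T\bigr)\to0.
\]
It remains to compare $\sum_i\ip{A^{(i)}}{\Gamma A^{(i)}}$ with $\ip w{\Gamma w}$. Replacing $\Gamma$ by the matrix $\Gamma'$ of (P2) changes each of them by at most $(\epsilon+o(1))C_w^2$. Moreover,
\[
\sum_i\ip{A^{(i)}}{\Gamma'A^{(i)}}=\sum_{|h|\le m}\sum_i\ \sum_{t:\,t,t+h\in B_i}w_tw_{t+h}\,\gamma_h\Bigl(\frac{t+K_i}T\Bigr).
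\]
This differs from $\ip w{\Gamma'w}$ by at most
\[
C_w^2\sum_{|h|\le m}\ \sup_{|u-v|\le D}|\gamma_h(u)-\gamma_h(v)|+\sum_{1\le|h|\le m}\chi_T(|h|)\sup_u|\gamma_h(u)|,
\]
which tends to zero by Assumption~\ref{as:ra}. Since $\epsilon$ is arbitrary, the first claim follows.
\end{proof}

\begin{lemma}[Resampled Means]\label{le:drift}
For every model, $E\|M_T^\star\|_\cS\le C\sqrt{\Lambda_T}\,J(\Delta_T)$. Under \eqref{eq:lip}, also $E\|M_T^\star\|_\cS\le CD_T\sqrt{\Lambda_T\tau_T}$.
\end{lemma}

\begin{proof}
The process $M_T^\star$ is the centred sum of the independent processes
\[
\zeta_i=\sum_{t\in B_i}w_t(\mu_{t+K_i}-\mu_t).
\]
They satisfy $|\zeta_i(s)|\le W_i\Delta_T$ and $|\zeta_i(s)-\zeta_i(s')|\le2W_i\rho'(s,s')$, where $\rho'=\min\{\rho,\Delta_T\}$. By Hoeffding's inequality, $M_T^\star$ is sub-Gaussian for the semimetric $2\sqrt\Lambda\,\rho'$. The packing number of $(\cS,\rho')$ at scale $x$ is at most $\Nb(x)$, and equals one for $x\ge\Delta_T$. The entropy bound for sub-Gaussian processes, Corollary~2.2.8 of VW, gives for any $s_0\in\cS$
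\[
E\|M_T^\star\|_\cS\le E|M_T^\star(s_0)|+C\sqrt\Lambda\int_0^{\Delta_T}\sqrt{\log\Nb(x)}\,dx\le C\sqrt\Lambda\,J(\Delta_T).
\]

For the second bound, put
\[
\alpha_j=\sum_{t\le j}a_t=\sum_i\sum_{t\in B_i}w_t\bigl(\I\{t+K_i\le j\}-P(t+K_i\le j)\bigr).
\]
Since $\alpha_T=0$, summation by parts in \eqref{eq:dec} and condition \eqref{eq:lip} give $\|M_T^\star\|_\cS\le CT^{-1}\sum_j|\alpha_j|$. Only indices with $|t-j|\le N$ contribute to $\alpha_j$. So $\alpha_j$ vanishes outside a deterministic set of at most $3N\tau_T$ indices, and
\[
\sum_jE\alpha_j^2\le\sum_i\sum_j\Bigl(\sum_{t\in B_i,\,|t-j|\le N}|w_t|\Bigr)^2\le(2N+1)\Lambda.
\]
The Cauchy--Schwarz inequality gives $E\sum_j|\alpha_j|\le3N\sqrt{\Lambda\tau_T}$, as required.
\end{proof}

\end{document}
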